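# Honest intervals for the false discovery proportion in conformal novelty detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The false discovery proportion (FDP) of the Benjamini–Hochberg procedure with conformal $p$-values is asymptotically Gaussian when the level exceeds an unknown critical value. We ask what the resulting plug-in confidence bounds are worth when nothing is assumed about this value. For a strictly concave alternative, we show that the two-sided Gaussian interval is valid uniformly in the level, the number of novelties and the two sample sizes, although the Gaussian limit itself fails. The one-sided upper bound is not uniformly valid. Its exact worst-case error is a skew-normal tail, which reaches twice the nominal error when the calibration sample is much smaller than the test sample. These statements hold uniformly over all concave alternatives in that regime, and also when novelties are rare and occur at random. Without concavity, the error can tend to one.

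**Keywords:** conformal $p$-values, criticality, last passage time, multiple testing, skew-normal distribution, uniform asymptotics.

## 1. Introduction

### 1.1. Background

In conformal novelty detection, each of $m$ test scores is ranked among $n$ calibration scores, and the resulting $p$-values are passed to the Benjamini–Hochberg (BH) procedure at level $\alpha$ (Benjamini and Hochberg, 1995; Bates et al., 2023). This controls the mean of the FDP.

Gazin (2024, Theorem 4.1 and Corollary 4.3) describes its fluctuations. Let $\pi_0$ be the proportion of nulls and $\widehat{\mathcal T}$ the BH threshold, and put

$$
\Delta=\frac{\mathrm{FDP}-\pi_0\alpha}{\widehat{\mathrm{se}}},\qquad 
\widehat{\mathrm{se}}^{\,2}=\alpha^2\pi_0\Big(\frac1m+\frac{\pi_0}{n}\Big)\frac{1-\widehat{\mathcal T}}{\widehat{\mathcal T}}. \tag{1}
$$

Then $\Delta$ is asymptotically standard normal, provided that the alternative is fixed, smooth and strictly concave, and that $\alpha$ is fixed above a critical value $\alpha^*$.

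### 1.2. Aim and contributions

The alternative distribution does not appear in (1). The condition $\alpha>\alpha^*$, however, depends on its extreme tail, which the user does not know. We therefore ask: *are the bounds derived from (1) honest, that is, valid wherever $\alpha$ lies with respect to $\alpha^*$?*

We consider all outcomes for which $\widehat{\mathrm{se}}$ is small compared with $\pi_0\alpha$. Our contributions are as follows.

1. For a strictly concave alternative, the two-sided interval $\pi_0\alpha\pm\Phi^{-1}(1-\delta/2)\,\widehat{\mathrm{se}}$ is honest with no correction. Although $\Delta$ need not be asymptotically Gaussian, $\Delta^2$ is asymptotically dominated by $\chi^2_1$ (Theorem 3.1). In two further regimes, this holds uniformly over all concave alternatives.
2. The one-sided upper bound is not honest. We compute its exact worst-case error, which lies between $\delta$ and $2\delta$ (Theorems 3.1 and 3.2), and the smallest quantile that repairs it (Corollary 3.5).
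3. Over all concave alternatives and all regimes, $\Delta^2$ is asymptotically dominated by $\chi^2_2$ (Theorem 3.3). Without concavity, no constant quantile is valid (Proposition 3.4).

The main tool is an inequality for a Brownian motion $B$. If $T$ is the last time at which $B$ lies above a convex curve starting at or below the origin, then $B(T)^2/T$ is stochastically smaller than $\chi_1^2$ (Proposition 4.2).

### 1.3. Relation to previous work

For independent $p$-values, Gaussian limits for the FDP go back to Genovese and Wasserman (2004) and Neuvial (2008). The critical value was discovered by Chi (2007), who obtained the limiting law of the numbers of rejections and false rejections for fixed $\alpha<\alpha^*$, and a law of large numbers for the FDP at $\alpha^*$. Letting $\alpha\uparrow\alpha^*$ in Chi's law already suggests the skew-normal limit in the independent case. These results, like that of Gazin (2024), are pointwise in the level and the alternative.

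Bounds that hold uniformly have been obtained from confidence envelopes. See Katsevich and Ramdas (2020), Ebadi et al. (2023) and Meah, Blanchard and Roquain (2023), and, for conformal $p$-values, Gazin, Blanchard and Roquain (2024) and Song, Jin and Candès (2026). Envelopes hold in finite samples and need no concavity, but they pay for covering every threshold. For instance, the Wellner bound of Meah et al. contains an iterated logarithm of $1/\widehat{\mathcal T}$. We show that, asymptotically and under our assumptions, a two-sided interval at the BH threshold pays nothing, and we identify what a one-sided bound pays.

For a straight line, our Brownian inequality is an equality. After time inversion it is the chi-square property of the inverse Gaussian law (Shuster, 1968). We are not aware of an earlier statement for convex curves.

The BH threshold is a stopping time in reversed time (Storey, Taylor and Siegmund, 2004). Our problem is thus related to inference on a secondary parameter after a sequential test, which Weng and Coad (2006) treat by expansions. The use of subsequences to prove uniform validity is standard (Andrews, Cheng and Guggenberger, 2020).

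## 2. Preliminaries

### 2.1. Novelty detection setting

We observe calibration scores $S_1,\dots,S_n$ and test scores $S'_1,\dots,S'_m$. The test sample contains $m_0\ge1$ nulls and $m_1=m-m_0$ novelties, and $\pi_0=m_0/m$.

**Assumption 1.** The scores are independent. The calibration scores and the null test scores have the same continuous c.d.f. $F$. For each novelty, the theoretical $p$-value $1-F(S'_i)$ has the same continuous c.d.f. $G$, with $G(0)=0$.

The conformal $p$-values are
$$
p_i=\frac{1+\#\{k:S_k\ge S_i'\}}{n+1}.
$$
We allow $n=\infty$, which means $p_i=1-F(S_i')$ and $1/n=0$. The classical model with independent $p$-values is thus included.

Let $\widehat G$ be the empirical c.d.f. of all the $p_i$, and $\widehat G_0$ that of the null ones. The BH procedure rejects $\mathcal R=\{i:p_i\le\widehat{\mathcal T}\}$, where
$$
\widehat{\mathcal T}=\max\{t\in[0,1):\alpha\widehat G(t)\ge t\}=\alpha|\mathcal R|/m .
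$$
The FDP is the fraction of nulls in $\mathcal R$. When $\widehat{\mathcal T}>0$ it equals $\pi_0\alpha\,\widehat G_0(\widehat{\mathcal T})/\widehat{\mathcal T}$, so that

$$
\Delta=\sqrt{\tau}\;\frac{\widehat G_0(\widehat{\mathcal T})-\widehat{\mathcal T}}{\sqrt{\widehat{\mathcal T}(1-\widehat{\mathcal T})}},\qquad \tau=\Big(\frac1n+\frac1{m_0}\Big)^{-1}. \tag{2}
$$

We set $\mathrm{FDP}=\Delta=0$ if nothing is rejected.

### 2.2. Bridges and boundaries

Throughout, $N,N_1,N_2$ are independent standard normal variables, with density $\phi$, c.d.f. $\Phi$ and tail $\overline\Phi=1-\Phi$. The stochastic order is denoted by $\preceq$.

For $\theta\ge0$, a *$\theta$-bridge* is a continuous centered Gaussian process with covariance $s\wedge s'-\theta ss'$ on $[0,1/\theta]$, extended by zero afterwards. A $0$-bridge is a Brownian motion.

A *boundary* is a lower semicontinuous convex function $b:[0,\infty)\to(-\infty,+\infty]$ that satisfies $b(0)\le0$, is finite near $0$, and is positive (possibly infinite) somewhere. We write $s^*=\sup\{s:b(s)<\infty\}$. The last passage time of a process $Y$ over $b$ is
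$$
T(Y,b)=\sup\{s\ge0:Y(s)\ge b(s)\}.
$$

## 3. Asymptotics at every level

### 3.1. Additional notation and assumptions

We consider an arbitrary sequence of configurations $(n,m,m_0,\alpha,G)$, indexed by $j\to\infty$. The index is usually suppressed. Since the sequence is arbitrary, the results are uniform in the parameters.

**Assumption 2.** $G$ is concave on $[0,1]$, and $0<\alpha\le\bar\alpha$ for a constant $\bar\alpha<1$.

Concavity holds when the likelihood ratio of novelty scores to null scores is nondecreasing.

**Assumption 3.** One of the following holds.

- (a) $G$ converges uniformly to a strictly concave function. For instance, $G$ is fixed and strictly concave.
- (b) The regime is under-calibrated: $n/m\to0$.
- (c) Each test point is independently a novelty with probability $\pi\to0$, and Assumption 1 holds given the labels.

Fix any sequence $K\to\infty$, growing as slowly as desired, and let
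$$
E=\{\tau\widehat{\mathcal T}\ge K\}.
$$
Since $(\widehat{\mathrm{se}}/\pi_0\alpha)^2=(1-\widehat{\mathcal T})/(\tau\widehat{\mathcal T})$, this is the event that the relative standard error is small. Outside such events, $m_0\widehat{\mathcal T}$ or $n\widehat{\mathcal T}$ stays bounded, and one would not use a normal approximation.

Finally, define
$$
\nu=\Big(\frac1n+\frac\alpha m\Big)^{-1},\qquad r^2=\frac\tau\nu=\frac{\pi_0(m+\alpha n)}{\pi_0m+n}\in[\pi_0\alpha,1],
$$
where $r$ is computed with $\pi_0=1$ in case (c). The skew-normal tail (Azzalini, 1985) is
$$
\Psi_r(z)=\mathbb P\big(r|N_1|+\sqrt{1-r^2}\,N_2>z\big)=2\int_z^\infty\phi(x)\,\Phi\Big(\frac{rx}{\sqrt{1-r^2}}\Big)dx .
$$
For $z\ge0$, it increases in $r$ from $\Psi_0(z)=\overline\Phi(z)$ to $\Psi_1(z)=2\overline\Phi(z)$.

### 3.2. Main results

**Theorem 3.1.** *Under Assumptions 1, 2 and 3, uniformly in $z\ge0$,*

$$
\mathbb P(|\Delta|>z,\;E)\le2\overline\Phi(z)+o(1), \tag{3}
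$$
$$
\mathbb P(\Delta<-z,\;E)\le\overline\Phi(z)+o(1), \tag{4}
$$
$$
\mathbb P(\Delta>z,\;E)\le\Psi_r(z)+o(1). \tag{5}
$$

Theorem 3.1 is proved in Section 4.4. No condition links $\alpha$ to the critical value. The level may tend to $0$, and $\pi_0$ may tend to $0$ or $1$. For a fixed strictly concave $G$, (3) is equivalent to
$$
\lim_{K\to\infty}\ \sup_{n,\,m,\,m_0,\ \alpha\le\bar\alpha,\ z\ge0}\Big[\mathbb P\big(|\Delta|>z,\ \tau\widehat{\mathcal T}\ge K\big)-2\overline\Phi(z)\Big]\le0 .
$$

The bound (3) is strictly better than the sum of (4) and (5): any excess in the upper tail is compensated in the lower tail. The next result shows that this excess does occur.

**Theorem 3.2.** *Under Assumption 1, let $G$ be fixed and strictly concave, with $\gamma=G'(0^+)<\infty$, and put $\alpha^*=[\pi_0+(1-\pi_0)\gamma]^{-1}$. Suppose that $\tau\to\infty$, that $\pi_0$ has a limit in $(0,1)$, and that $r$, evaluated at $\alpha^*$, tends to $r_*$.*

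*(i) There are levels $\alpha$ with $\alpha/\alpha^*\to1$ for which $\Delta$ converges in distribution to $r_*|N_1|+\sqrt{1-r_*^2}\,N_2$.*

*(ii) At $\alpha=\alpha^*$, for every $z$,*
$$
\liminf\mathbb P(\Delta>z)\ge\mathbb P\big(r_*\max(N_1,0)+\sqrt{1-r_*^2}\,N_2>z\big).
$$
*The right-hand side exceeds $\overline\Phi(z)$ whenever $r_*<1$.*

*In both cases $\tau\widehat{\mathcal T}\to\infty$ in probability, so $\mathbb P(E)\to1$ if $K$ grows slowly enough.*

Theorem 3.2 is proved in Section 4.5. Under (i), both (3) and (5) are asymptotic equalities. The reported standard error then tends to zero, while the Gaussian upper bound fails more often than announced. Table 1 gives the size of this effect.

| Regime | Limit of $r^2$ | Error of the nominal 5% upper bound | Error of the nominal 5% two-sided interval |
|---|---|---|---|
| $n/m\to0$ | $1$ | 10% | 5% |
| $n=m$ | $1/2$ | 9.75% | 5% |
| $n/m\to\infty$, or $n=\infty$ | $1/12$ | about 7.3% | 5% |

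*Table 1. Limiting errors in Theorem 3.2(i) for $\pi_0=5/6$ and $\alpha^*=0.1$, for instance with $G(t)=1-(1-t)^{55}$.*

Without Assumption 3, we obtain a bound with one more degree of freedom.

**Theorem 3.3.** *Under Assumptions 1 and 2, uniformly in $z\ge0$,*
$$
\mathbb P(|\Delta|>z,\;E)\le e^{-z^2/2}+o(1).
$$

Theorem 3.3 is proved in Section 4.4. Thus $\pi_0\alpha\pm2.45\,\widehat{\mathrm{se}}$ is an honest 95% interval over all concave alternatives. By contrast, concavity cannot be removed.

**Proposition 3.4.** *For every $z>0$, there are configurations satisfying Assumption 1, with $\alpha=\pi_0=1/2$, $n/m\to0$ and $G(t)\ge t$, such that $\tau\widehat{\mathcal T}\to\infty$ in probability and $\mathbb P(\Delta>z)\to1$.*

Proposition 3.4 is proved in Section 4.6.

### 3.3. Applications

For $\delta\in(0,1/2]$, let $q_r(\delta)$ solve $\Psi_r(q)=\delta$. Then
$$
\Phi^{-1}(1-\delta)\le q_r(\delta)\le\Phi^{-1}(1-\delta/2).
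$$
Write $\Lambda(\pi_0)=\pi_0\alpha+q_r(\delta)\,\widehat{\mathrm{se}}$, where $r$ and $\widehat{\mathrm{se}}$ are also regarded as functions of $\pi_0$.

**Corollary 3.5.** *Suppose that Assumptions 1, 2 and 3 hold, with $\liminf\pi_0>0$ in cases (a) and (b). Let $\widehat\pi_0\le1$ satisfy $\mathbb P(\widehat\pi_0\ge\pi_0)\to1$, for instance $\widehat\pi_0=1$. Define $\overline{\mathrm{FDP}}=\Lambda(\widehat\pi_0)$ if $\widehat{\mathcal T}\ge K(1/n+1/m)$, and $\overline{\mathrm{FDP}}=1$ otherwise. Then*
$$
\limsup\mathbb P\big(\mathrm{FDP}>\overline{\mathrm{FDP}}\big)\le\delta .
$$

Indeed, $\Lambda$ is nondecreasing, and $\widehat{\mathcal T}\ge K(1/n+1/m)$ implies $\tau\widehat{\mathcal T}\ge\pi_0K$. So (5) applies, using in case (c) that $\pi_0\to1$ in probability. By Theorem 3.2(i), the corollary becomes false for any smaller constant in place of $q_r(\delta)$.

By (2), inequality (3) also gives an honest interval for the realised false alarm rate $\widehat G_0(\widehat{\mathcal T})$. This interval is centered at the observed threshold, and only requires a lower bound on $m_0$.

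## 4. Proofs

We first establish the Brownian inequality. We then show that every limit of $\Delta$ along a subsequence is either normal or given by a last passage over a boundary.

### 4.1. Last passage over a convex boundary

We begin with Shuster's identity, in the form needed here.

**Lemma 4.1.** *Let $B$ be a Brownian motion and $\ell(s)=as-\mu$, with $a>0$ and $\mu\ge0$. Put $T_\ell=T(B,\ell)$ and $\xi_\ell=B(T_\ell)/\sqrt{T_\ell}$. Then $|\xi_\ell|$ has the law of $|N|$. If $\mu=0$, so does $\xi_\ell$.*

*Proof.* The map $s\mapsto\ell(s)/\sqrt s$ is increasing, and $\xi_\ell$ is its value at $T_\ell$. Fix $s>0$ and let $x=\ell(s)/\sqrt s$. Given $B(s)=y\sqrt s$ with $y<x$, the process meets $\ell$ after time $s$ with probability $e^{-2a\sqrt s(x-y)}$. Hence
$$
\mathbb P(\xi_\ell>x)=\overline\Phi(x)+\int_{-\infty}^x\phi(y)e^{-2a\sqrt s(x-y)}dy
=\overline\Phi(x)+e^{2a\mu}\,\overline\Phi\big(\sqrt{x^2+4a\mu}\big).
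$$
If $\mu>0$, then $x$ ranges over $\mathbb R$ and the last term is even in $x$. It therefore cancels in $\mathbb P(-z<\xi_\ell\le z)$. If $\mu=0$, the formula reads $\mathbb P(\xi_\ell>x)=2\overline\Phi(x)$ for $x>0$. ∎

**Proposition 4.2.** *Let $Y$ be a $\theta$-bridge and $b$ a boundary with $s^*\le1/\theta$. Put $T=T(Y,b)$ and $\xi=Y(T)/\sqrt{T(1-\theta T)}$, with $0/0=0$.*

*(i) Almost surely, $0<T<\infty$ and $T=\sup\{s<s^*:Y(s)>b(s)\}$.*

*(ii) $|\xi|\preceq|N|$.*

*(iii) If $\theta=0$ or $s^*<1/\theta$, then $N\preceq\xi$.*

*Proof.* **Reduction to $\theta=0$.** Let $\theta>0$. If $b(1/\theta)\le0$, then $b\le0$ on $[0,1/\theta]$, so $T=1/\theta$ and $\xi=0$. Since $Y$ is positive at times arbitrarily close to $1/\theta$, (i) and (ii) hold, and (iii) does not apply.

Otherwise, put $s=u/(1+\theta u)$ for $u\ge0$. Then $B(u)=(1+\theta u)Y(s)$ is a Brownian motion, and
$$
\frac{B(u)}{\sqrt u}=\frac{Y(s)}{\sqrt{s(1-\theta s)}}.
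$$
The function $u\mapsto(1+\theta u)b(s)$ is a boundary, because this transformation preserves affine functions and $b$ is a supremum of such functions. So we may assume that $\theta=0$ and $Y=B$.

**Proof of (i).** By convexity, $b(s)\le Cs$ near $0$ and $b(s)\ge cs$ near infinity, for some $C,c>0$. Hence $T<\infty$, and the supremum $T^-$ in (i) is positive.

If $T^-<x<T$ for some rational $x$, then $\sup_{s\ge x}(B(s)-b(s))=0$. This supremum is the sum of $B(x)$ and an independent variable, so it vanishes with probability zero.

**Reduction to finite boundaries.** Let
$$
b_k(s)=\inf_{u\ge0}\{b(u)+k|s-u|\}-1/k .
$$
For large $k$, these are finite boundaries with $b_k(0)<0$, and they increase pointwise to $b$. The compact sets $\{B\ge b_k\}$ decrease to $\{B\ge b\}$. Thus $T(B,b_k)\downarrow T>0$, and the corresponding variables $\xi_k$ converge to $\xi$. It suffices to prove (ii) and (iii) when $b$ is finite and $b(0)<0$.

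In that case $h(s)=b(s)/\sqrt s$ is continuous, tends to $-\infty$ at $0$ and tends to $+\infty$ at infinity. Moreover $\xi=h(T)$. Let $s_x$ be the largest solution of $h(s)=x$, so that $h>x$ on $(s_x,\infty)$.

**Proof of (iii).** If $B(s_x)>x\sqrt{s_x}$, then $T>s_x$ and $\xi>x$. Hence $\mathbb P(\xi>x)\ge\overline\Phi(x)$.

**Proof of (ii).** Fix $z>0$ and let $J=[s_{-z},s_z]$. The chord of $b$ over $J$ is $\ell(s)=as-\mu$, with
$$
a=\frac z{\sqrt{s_z}-\sqrt{s_{-z}}}>0,\qquad \mu=a\sqrt{s_zs_{-z}}>0 .
$$
The increasing function $\ell(s)/\sqrt s$ maps $J$ onto $[-z,z]$. By convexity, $b\le\ell$ on $J$ and $b\ge\ell$ on $[s_z,\infty)$. In particular, $|h|\le z$ on $J$.

Suppose that $T_\ell\in J$. Then $B(T_\ell)=\ell(T_\ell)\ge b(T_\ell)$, so $T\ge s_{-z}$. Also $B<\ell\le b$ after $s_z$, so $T\le s_z$. We have shown that
$$
\{|\xi_\ell|\le z\}=\{T_\ell\in J\}\subset\{T\in J\}\subset\{|\xi|\le z\}.
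$$
By Lemma 4.1, the first event has probability $\mathbb P(|N|\le z)$. ∎

**Corollary 4.3.** *In the setting of Proposition 4.2, let $X=rY+\sqrt{1-r^2}\,W$, where $r\in[0,1]$ and $W$ is an independent $\theta$-bridge. Then $D=X(T)/\sqrt{T(1-\theta T)}$ satisfies $|D|\preceq|N|$. Under the condition of (iii), $D$ has the law of $r\xi+\sqrt{1-r^2}N_2$ with $N_2$ independent of $\xi$, and*
$$
N\preceq D\preceq r|N_1|+\sqrt{1-r^2}\,N_2 .
$$

*Proof.* If $\theta>0$ and $b(1/\theta)\le0$, then $D=0$. Otherwise $\theta T<1$, and conditioning on $Y$ gives the representation of $D$.

The function $x\mapsto\mathbb P(|rx+\sqrt{1-r^2}N_2|>z)$ is a nondecreasing function of $|x|$. So (ii) gives $|D|\preceq|rN_1+\sqrt{1-r^2}N_2|$, which has the law of $|N|$. The last claim follows from $N_1\preceq\xi\le|\xi|\preceq|N_1|$. ∎

### 4.2. FDP decomposition

Let $U_{(1)}\le\dots\le U_{(n)}$ be the ordered uniform variables $1-F(S_k)$, with $U_{(0)}=0$. Put $Q(t)=U_{(\lfloor(n+1)t\rfloor)}$, or $Q(t)=t$ if $n=\infty$.

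The empirical c.d.f. of the theoretical test $p$-values and its mean are
$$
\mathbb G=\pi_0\mathbb F_0+(1-\pi_0)\,\mathbb F_1\circ G,\qquad G_{\rm mixt}(u)=\pi_0u+(1-\pi_0)G(u).
$$
Here $\mathbb F_0$ and $\mathbb F_1$ are uniform empirical c.d.f.'s with $m_0$ and $m_1$ points, and $Q,\mathbb F_0,\mathbb F_1$ are independent. Almost surely, $\widehat G=\mathbb G\circ Q$ and $\widehat G_0=\mathbb F_0\circ Q$.

Extend all c.d.f.'s by $1$ on $(1,\infty)$, and let $\psi(u)=u-\alpha G_{\rm mixt}(u)$. Then

$$
\alpha\widehat G(t)-t=\big[Q(t)-t\big]+\alpha(\mathbb G-G_{\rm mixt})(Q(t))-\psi(Q(t)). \tag{6}
$$

Under Assumption 2, $\psi$ is convex with $\psi(0)=0$. The ratio $\psi(u)/u$ is continuous, nondecreasing, less than $1$, and tends to $1$ at infinity. So there is a unique $t_0>0$ such that

$$
\psi(t_0)=\varepsilon t_0,\qquad\text{where }\ \varepsilon=(\nu t_0)^{-1/2}<1. \tag{7}
$$

This is the scale at which the drift in (6) overtakes the noise.

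**Lemma 4.4.** *Under Assumptions 1 and 2, $\mathbb P(\widehat{\mathcal T}\ge Mt_0)\le768/M$ for all $M\ge1$.*

Lemma 4.4 is proved in Section A.1.

Suppose now that $\tau t_0\to\infty$. Then $\varepsilon\to0$, and $(1-\varepsilon)t_0\le\bar\alpha$ shows that $t_0<1$ eventually. By (7),

$$
\alpha(1-\pi_0)G(t_0)=(1-\alpha\pi_0-\varepsilon)\,t_0 . \tag{8}
$$

Define the rescaled functions
$$
b_j(s)=\frac{\psi(t_0s)}{\varepsilon t_0},\qquad g_j(s)=\frac{G(t_0s)}{G(t_0)},\qquad Q_j(s)=\frac{Q(t_0s)}{t_0},
$$
and the three independent processes
$$
B_{1j}(s)=\sqrt{\tfrac n{t_0}}\,\big(Q(t_0s)-t_0s\big),\qquad B_{2j}(s)=\sqrt{\tfrac{m_0}{t_0}}\,\big(\mathbb F_0(t_0s)-t_0s\big),
$$
$$
B_{3j}(s)=\sqrt{\tfrac{m_1}{G(t_0)}}\,\big(\mathbb F_1(G(t_0)s)-G(t_0)s\big).
$$
Each process is set to zero once its inner argument reaches $1$. If $n=\infty$, the terms involving $B_{1j}$ are omitted. Put
$$
X_j=d_1B_{1j}+d_2\,B_{2j}\circ Q_j,\qquad Y_j=c_1B_{1j}+c_2\,B_{2j}\circ Q_j+c_3\,B_{3j}\circ g_j\circ Q_j,
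$$
with nonnegative coefficients given by
$$
d_1^2=\frac\tau n,\quad d_2^2=\frac\tau{m_0},\qquad c_1^2=\frac\nu n,\quad c_2^2=\alpha\pi_0\frac{\alpha\nu}m,\quad c_3^2=(1-\alpha\pi_0-\varepsilon)\frac{\alpha\nu}m .
$$
These satisfy

$$
d_1^2+d_2^2=1,\qquad c_1^2+c_2^2+c_3^2\to1,\qquad c_1d_1+c_2d_2=\sqrt{\tau\nu}\Big(\frac1n+\frac\alpha m\Big)=r. \tag{9}
$$

Multiply (6) by $\sqrt{\nu/t_0}=1/(\varepsilon t_0)$ and use (8). Together with (2), this shows that $\hat s_j=\widehat{\mathcal T}/t_0$ satisfies

$$
\hat s_j=\max\{s<1/t_0:Y_j(s)\ge b_j(Q_j(s))\},\qquad \Delta=\frac{X_j(\hat s_j)}{\sqrt{\hat s_j(1-t_0\hat s_j)}} . \tag{10}
$$

### 4.3. Joint convergence

**Proposition 4.5.** *Under Assumptions 1 and 2, suppose that $\tau t_0\to\infty$. Every subsequence has a further subsequence along which $t_0\to\theta\le\bar\alpha$, $G(t_0)\to\theta'\ge\theta$, the coefficients $r,c_i,d_i$ converge (to limits denoted by the same letters), and one of the following holds.*

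*(A) $b_j(1/2)\to-\infty$, and $\Delta$ converges in distribution to $N$.*

*(B) There is a boundary $b$ with $1\le s^*\le\min(\bar\alpha/\theta,1/\theta')$ such that $b_j(s)\to b(s)$ for all positive $s\ne s^*$, and $g_j(s)\to s$ on $(0,s^*)$. Moreover,*
$$
(\hat s_j,\Delta)\ \xrightarrow{\ \mathcal L\ }\ \Big(T,\ \frac{X(T)}{\sqrt{T(1-\theta T)}}\Big),\qquad T=T(Y,b).
$$
*Here $X=d_1B_1+d_2B_2$ and $Y=c_1B_1+c_2B_2+c_3B_3$, where $B_1,B_2$ are $\theta$-bridges, $B_3$ is a $\theta'$-bridge, and the three are independent.*

Proposition 4.5 is proved in Section A.2.

### 4.4. Proof of Theorems 3.1 and 3.3

Case (c) of Assumption 3 is treated in Section A.3. Suppose that one of the asserted inequalities fails by a fixed margin along a subsequence, at points $z_j$.

If $\tau t_0$ were bounded along a further subsequence, Lemma 4.4 would give $\mathbb P(E)\to0$ there. Hence $\tau t_0\to\infty$. By Proposition 4.5, we may assume that $\Delta$ converges in distribution to some $D$, that $r$ converges, and that $z_j$ converges in $[0,\infty]$.

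The asserted bounds are continuous in $(r,z)$. By the portmanteau theorem, we reach a contradiction once we prove

$$
|D|\preceq|N|\quad\text{and}\quad N\preceq D\preceq r|N_1|+\sqrt{1-r^2}N_2 \tag{11}
$$

for Theorem 3.1, and $D^2\preceq\chi^2_2$ for Theorem 3.3. These relations are clear in case (A), so consider case (B).

**Theorem 3.1.** Under Assumption 3(a), let $G_\infty$ be the limit of $G$, so that $\theta'=G_\infty(\theta)$. If $\theta>0$, then $g_j(1/2)\to1/2$ gives $G_\infty(\theta/2)=G_\infty(\theta)/2$, contradicting strict concavity. Thus $\theta=\theta'=0$. Under Assumption 3(b), $c_3^2\le n/m\to0$.

In either case, (9) shows that $X$ and $Y$ are jointly Gaussian $\theta$-bridges with cross-covariance $r(s\wedge s'-\theta ss')$. Since $s^*\le\bar\alpha/\theta$, Corollary 4.3 gives (11).

**Theorem 3.3.** If $\theta'=\theta$, the same argument applies. Otherwise, put $\kappa=\sqrt{\theta'-\theta}$. On $[0,1/\theta']$, a $\theta$-bridge has the law of a $\theta'$-bridge plus an independent term $\kappa sN$. Applying this to $B_1$ and $B_2$, we can write
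$$
X(s)=X'(s)+\kappa s\zeta,\qquad Y(s)=Y'(s)+s\zeta' .
$$
Here $\zeta$ is standard normal, $(\zeta,\zeta')$ is independent of $(X',Y')$, and $X',Y'$ are $\theta'$-bridges with correlation $r$.

Condition on $(\zeta,\zeta')$. Then $T$ is the last passage time of $Y'$ over $b(s)-s\zeta'$, which is a boundary because $s^*\le1/\theta'<\infty$. By Corollary 4.3, $D'=X'(T)/\sqrt{T(1-\theta'T)}$ satisfies $|D'|\preceq|N|$ conditionally. Finally,
$$
X(T)=\sqrt{T(1-\theta'T)}\,D'+\kappa T\zeta,\qquad T(1-\theta'T)+\kappa^2T^2=T(1-\theta T).
$$
The Cauchy–Schwarz inequality gives $D^2\le D'^2+\zeta^2\preceq\chi_2^2$. ∎

### 4.5. Proof of Theorem 3.2

Strict concavity gives $\gamma>1$, so $\alpha^*$ stays away from $0$ and $1$, and $r_*>0$. The function $\omega(t)=\gamma-G(t)/t$ is positive and increasing, with $\omega(0^+)=0$. For $\alpha=(1-e)\alpha^*$ and $t\le1$,
$$
\psi(t)/t=e+\alpha(1-\pi_0)\,\omega(t).
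$$

(i) Take $e=\max\{\tau^{-1/8},\omega(\tau^{-1/2})^{1/2}\}$, which tends to $0$. Then $\psi(t)/t=e(1+o(1))$ uniformly in $t\le\tau^{-1/2}$. Since $\varepsilon\ge e$ and $\nu\ge\tau$, we have $t_0=1/(\nu\varepsilon^2)\le\tau^{-3/4}$.

It follows that $\varepsilon\sim e$, that $b_j(s)\to s$ for every $s$, and that $\tau t_0=r^2/\varepsilon^2\to\infty$. Every limit in Proposition 4.5 is therefore of type (B), with $\theta=\theta'=0$ and $b(s)=s$. Lemma 4.1 with $\mu=0$ and Corollary 4.3 identify the limit of $\Delta$.

(ii) Take $e=0$. If $t_0$ stayed away from $0$ along a subsequence, so would $\varepsilon=\psi(t_0)/t_0$, contradicting $\varepsilon=(\nu t_0)^{-1/2}$. Hence $t_0\to0$, $\varepsilon\to0$ and $\tau t_0=r^2/\varepsilon^2\to\infty$.

Since $b_j\ge0$, every limit is of type (B), with $\theta=\theta'=0$ and $b\ge0$. Thus $\xi\ge0$, and Proposition 4.2(iii) gives $\max(N_1,0)\preceq\xi$. Corollary 4.3 and the portmanteau theorem yield the claim.

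In both cases, all limits of $\widehat{\mathcal T}/t_0$ are almost surely positive, so $\tau\widehat{\mathcal T}\to\infty$ in probability. ∎

### 4.6. Proof of Proposition 3.4

Let $L=z+1$, $n\to\infty$, $m=2n^2$ and
$$
G(u)=\min\big\{1,\ \max\big(u,\ 3u-4L\sqrt{u/n}\big)\big\}.
$$
This is a continuous c.d.f., and $\psi(u)=(3u-G(u))/4$. Fix $\eta\in(0,1/4)$. For large $n$, we have $\sqrt n\,\psi(u)\ge L\sqrt u$ on $[\eta/2,1]$, with equality for $u\le1/3$.

The empirical fluctuations of the test sample are $O_{\mathbb P}(1/n)$. So (6) becomes, uniformly in $t$,

$$
\sqrt n\,\big(\alpha\widehat G(t)-t\big)=\sqrt n\,\big(Q(t)-t\big)-\sqrt n\,\psi(Q(t))+o_{\mathbb P}(1). \tag{12}
$$

On $[\eta,1/4]$, this process converges to a standard Brownian bridge minus $L\sqrt t$. By the law of the iterated logarithm, the limit has a positive maximum with probability tending to $1$ as $\eta\to0$. Hence $1/\widehat{\mathcal T}=O_{\mathbb P}(1)$, and $\tau\widehat{\mathcal T}\to\infty$ in probability.

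At $t=\widehat{\mathcal T}$, the left side of (12) is zero. Therefore
$$
\sqrt n\,\big(\widehat G_0(\widehat{\mathcal T})-\widehat{\mathcal T}\big)=\sqrt n\,\psi(Q(\widehat{\mathcal T}))+o_{\mathbb P}(1)\ge L\sqrt{\widehat{\mathcal T}}+o_{\mathbb P}(1).
$$
Since $\tau/n\to1$, (2) gives $\Delta\ge L+o_{\mathbb P}(1)$. ∎

## 5. Conclusion

Near the critical level, the BH procedure tends to stop where false discoveries are in excess, and the studentised FDP is shifted upwards. Concavity limits this effect in a precise way. The two-sided Gaussian interval keeps its coverage, and the upper bound needs exactly a skew-normal quantile. The correction is largest when the calibration sample is small relative to the test sample.

Two questions remain open. First, our compactness argument gives no rate in $K$. Second, we have not proved the sharp bounds without Assumption 3. The missing case is $c_3^2(\theta'-\theta)>0$ in Proposition 4.5(B), which requires $G$ to be asymptotically linear on an initial interval of non-vanishing mass. There we only obtain Theorem 3.3, and we conjecture that Theorem 3.1 still holds.

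## References

Andrews, D. W. K., Cheng, X. and Guggenberger, P. (2020). Generic results for establishing the asymptotic size of confidence sets and tests. *J. Econometrics* **218** 496–531.

Azzalini, A. (1985). A class of distributions which includes the normal ones. *Scand. J. Statist.* **12** 171–178.

Bates, S., Candès, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. *Ann. Statist.* **51** 149–178.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. Ser. B* **57** 289–300.

Chi, Z. (2007). On the performance of FDR control: constraints and a partial solution. *Ann. Statist.* **35** 1409–1431.

Ebadi, A., Luo, D., Freestone, J., Noble, W. S. and Keich, U. (2023). Bounding the FDP in competition-based control of the FDR. arXiv:2302.11837.

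Gazin, U. (2024). Asymptotics for conformal inference. arXiv:2409.12019.

Gazin, U., Blanchard, G. and Roquain, E. (2024). Transductive conformal inference with adaptive scores. *AISTATS*, PMLR **238** 1504–1512.

Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. *Ann. Statist.* **32** 1035–1061.

Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Ann. Statist.* **48** 3465–3487.

Meah, I., Blanchard, G. and Roquain, E. (2023). False discovery proportion envelopes with m-consistency. arXiv:2306.07819.

Neuvial, P. (2008). Asymptotic properties of false discovery rate controlling procedures under independence. *Electron. J. Stat.* **2** 1065–1110.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley.

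Shuster, J. (1968). On the inverse Gaussian distribution function. *J. Amer. Statist. Assoc.* **63** 1514–1516.

Song, Z., Jin, Y. and Candès, E. J. (2026). Everywhere valid bounds on false discovery proportions in conformal inference. arXiv:2605.20726.

Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. R. Stat. Soc. Ser. B* **66** 187–205.

Vervaat, W. (1972). Functional central limit theorems for processes with positive drift and their inverses. *Z. Wahrsch. Verw. Gebiete* **23** 245–253.

Weng, R. C. and Coad, D. S. (2006). Corrected confidence intervals for secondary parameters following sequential tests. In *Recent Developments in Nonparametric Inference and Probability*, IMS Lecture Notes–Monograph Series.

## Appendix A. Proofs of auxiliary results

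### A.1. Proof of Lemma 4.4

Let $\mathbb F$ be a uniform empirical c.d.f. with $k$ points. Apply Doob's inequality to the martingale $(\mathbb F(u)-u)/(1-u)$ on $[0,1/2]$, and use symmetry on $[1/2,1]$. This gives
$$
\mathbb E\sup_{u\le x}(\mathbb F(u)-u)^2\le16x/k,\qquad 0\le x\le1 .
$$
Applying this to $\mathbb F_0$ and $\mathbb F_1$, we obtain for all $x\ge0$

$$
\mathbb E\sup_{u\le x}(\mathbb G-G_{\rm mixt})^2(u)\le32\,G_{\rm mixt}(x)/m. \tag{13}
$$

By (7), $\alpha G_{\rm mixt}(u)\le(1-\varepsilon)u$ for all $u\ge t_0$. Let $x\ge t_0$, suppose that $t=\widehat{\mathcal T}\in[x,2x]$, and put $u=(1+\varepsilon/2)t\le3x$. There are two possibilities.

- If $Q(t)\le u$, then $\alpha\mathbb G(u)\ge t$, while $\alpha G_{\rm mixt}(u)\le(1-\varepsilon/2)t$. Thus $\alpha(\mathbb G-G_{\rm mixt})(u)\ge\varepsilon x/2$. By (13), Markov's inequality and $\alpha G_{\rm mixt}(3x)\le3x$, this has probability at most $384\alpha/(m\varepsilon^2x)$.
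- If $Q(t)>u$, then $n<\infty$ and $u<1$, and at most $\lfloor(n+1)t\rfloor-1\le nt$ of the $U_{(k)}$ lie in $[0,u]$. Their empirical c.d.f. at $u$ is thus at most $u-\varepsilon x/2$. This has probability at most $192/(n\varepsilon^2x)$.

Hence
$$
\mathbb P(\widehat{\mathcal T}\in[x,2x])\le\frac{384}{\nu\varepsilon^2x}=\frac{384\,t_0}x .
$$
Summing over $x=2^iMt_0$, $i\ge0$, proves the lemma. ∎

### A.2. Proof of Proposition 4.5

**The deterministic functions.** We extract a subsequence along which $t_0$, $G(t_0)$ and the coefficients converge. Concavity gives $G(t_0)\ge t_0$, so $\theta'\ge\theta$.

The functions $g_j$ are concave, with $0\le g_j(s)\le\max(1,s)$. We may thus assume that they converge locally uniformly on $(0,\infty)$ to a continuous function $g$.

The functions $b_j$ are convex, with $b_j(0)=0$ and $b_j(1)=1$, so $b_j(s)/s$ is nondecreasing. By Helly's theorem, we may assume that $b_j$ converges pointwise to some $b_\infty:(0,\infty)\to[-\infty,\infty]$. We distinguish two cases.

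(A) If $b_\infty$ takes the value $-\infty$, convexity forces $b_\infty=-\infty$ on $(0,1)$ and $b_\infty=+\infty$ on $(1,\infty)$. By monotonicity of $b_j(s)/s$, both divergences are locally uniform.

(B) Otherwise, let $s^*=\sup\{s:b_\infty(s)<\infty\}\ge1$. Then $b_\infty$ is finite and convex on $(0,s^*)$, and the convergence is locally uniform there. Define $b(0)=b_\infty(0^+)$ and $b(s)=b_\infty(s^-)$ for $s>0$. This is a boundary, and monotonicity of $b_j(s)/s$ gives

$$
\liminf b_j(s_j)\ge b(s)\quad\text{whenever }s_j\to s>0. \tag{14}
$$

Since $b_j(s)\ge(s-\bar\alpha/t_0)/\varepsilon$, we have $s^*\le\bar\alpha/\theta$. By (8), for $t_0s\le1$,
$$
\varepsilon\, b_j(s)=(1-\alpha\pi_0)s-(1-\alpha\pi_0-\varepsilon)g_j(s).
$$
Therefore $g(s)=s$ for $0<s\le s^*$. As $G(t_0)g_j\le1$, it follows that $s^*\le1/\theta'$.

**The processes.** We use the following classical fact. Suppose that $\kappa\in(0,1]$, $\kappa\to\vartheta$ and $k\kappa\to\infty$. For a uniform sample of size $k$, the process $\sqrt{k/\kappa}\,(\mathbb F(\kappa s)-\kappa s)$, set to zero for $\kappa s\ge1$, converges in distribution to a $\vartheta$-bridge, locally uniformly. The same holds with the empirical quantile function in place of $\mathbb F$.

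For $\vartheta>0$, this is Donsker's theorem for the uniform empirical and quantile processes (Shorack and Wellner, 1986). For $\vartheta=0$, the quantile version follows by writing the order statistics as normalised sums of exponential variables. The empirical version then follows by inversion (Vervaat, 1972).

Here $nt_0$ and $m_0t_0$ are at least $\tau t_0\to\infty$. By (8), also $m_1G(t_0)\ge(1-\bar\alpha-\varepsilon)\nu t_0\to\infty$. Hence $(B_{1j},B_{2j},B_{3j})$ converges to $(B_1,B_2,B_3)$.

By Lemma 4.4, $\hat s_j$ is tight. After a further extraction and a Skorokhod representation, the three processes converge almost surely, and $\hat s_j\to\hat s<\infty$ with $\theta\hat s\le\bar\alpha$. Then, locally uniformly on $(0,1/\theta)$,
$$
Q_j(s)\to s,\qquad X_j\to X,\qquad Y_j\to c_1B_1+c_2B_2+c_3\,B_3\circ g .
$$

**The threshold.** In case (A), the inequality in (10) eventually holds at each $s\in(0,1)$. It eventually fails on each compact subset of $(1,1/\theta)$. Thus $\hat s=1$, and $\Delta\to X(1)/\sqrt{1-\theta}$, which is standard normal.

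In case (B), the limit of $Y_j$ equals $Y$ up to time $s^*$. On that range, $Y$ is a $\theta''$-bridge with $\theta''=\theta+c_3^2(\theta'-\theta)\le\theta'$, so Proposition 4.2(i) applies.

If $0<s<s^*$ and $Y(s)>b(s)$, then (10) gives $\hat s_j\ge s$ eventually. Hence $\hat s\ge T>0$. Conversely, (14) and the inequality $Y_j(\hat s_j)\ge b_j(Q_j(\hat s_j))$ give $\hat s\le s^*$ and $Y(\hat s)\ge b(\hat s)$. Hence $\hat s\le T$.

Thus $\hat s=T$, and the convergence of $\Delta$ follows from (10). ∎

### A.3. Random labels

Under Assumption 3(c), $\pi_0\to1$ in probability. Define $G_{\rm mixt}$, $\psi$, $t_0$, $\tau$ and the coefficients with $1-\pi$ in place of $\pi_0$. This changes $\tau$ and $r$ by factors $1+o_{\mathbb P}(1)$, which does not affect the statement. The theoretical test $p$-values are now i.i.d. with c.d.f. $G_{\rm mixt}$, so (13) and Lemma 4.4 still hold.

Generate the labels from uniform variables $V_1,\dots,V_m$ with empirical c.d.f. $\mathbb F$. Point $i$ is a novelty if $V_i\le\pi$, and then has theoretical $p$-value $G^{-1}(V_i/\pi)$. The null $p$-values are taken from an independent uniform sequence. Then
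$$
(\mathbb G-G_{\rm mixt})(u)=\pi_0\big(\mathbb F_0(u)-u\big)+\big(\mathbb F(\pi G(u))-\pi G(u)\big)+(\pi_0-1+\pi)u .
$$

Suppose that $\tau t_0\to\infty$. On compact sets, the last term contributes $O_{\mathbb P}(\alpha\sqrt{\nu t_0\pi/m})=O_{\mathbb P}(\sqrt\pi)$ to $Y_j$, and is negligible. The second term contributes $c_3\,B_{3j}\circ g_j\circ Q_j$, where now
$$
B_{3j}(s)=\sqrt{m/\kappa}\,\big(\mathbb F(\kappa s)-\kappa s\big),\qquad\kappa=\pi G(t_0)\to0 .
$$

By (8), $m\kappa\to\infty$ and $t_0\to0$. Given the $V_i$, the process $B_{2j}$ is a rescaled uniform empirical process, and $m_0t_0\to\infty$ in probability. So $B_{1j},B_{2j},B_{3j}$ converge jointly to independent Brownian motions.

The argument of Section A.2 now applies with $\theta=\theta'=0$, and Section 4.4 gives (11). ∎
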